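# On the descent theorem for measured-state stochastic MPC: counterexamples and a short proof of a corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Fiacchini, Mammarella and Dabbene on measured-state stochastic model predictive control (MS-SMPC). That theorem asserts a descent inequality, a geometric bound on the expected cost, convergence of the mean state into an ellipsoid, and vanishing of the expected constraint relaxation. First, we show that it is false as stated, so it has no proof at full strength. All four assertions fail on one second-order example, and the first and last fail on the Gaussian benchmark of the original paper. Second, we give a short proof of a corrected theorem, with the same controller and assumptions and with explicit error terms. Last, we recover the original assertions in full when the noise lies in the one-step reachable set used for tightening and the relaxation weight is below an explicit threshold.

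## 1 INTRODUCTION

Stochastic model predictive control (SMPC) replaces worst-case constraints with constraints in probability. When the disturbance is unbounded, the measured state can leave every bounded set, and the online problem may have no solution.

Two families of remedies are common. The first initializes the prediction, wholly or partly, from a nominal state [2–4]. The second keeps the measurement and softens the constraints, as in [5] and, for bounded disturbances, in [6]. The MS-SMPC scheme of [1] belongs to the second family. It inflates ellipsoidal constraints by a factor that is penalized in the cost. Its main result, [1, Theorem 3], states that the optimal cost has a stochastic descent property and that the expected factor tends to one.

Our aim was a simpler proof of that theorem. This aim cannot be met, because the theorem is false. We disprove it, and we prove a corrected version by an argument much shorter than the original one. We know of no earlier correction or alternative proof.

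The argument rests on subtracting the LQR cost from the optimal cost. What remains obeys two deterministic inequalities, both obtained from the triangle inequality. They replace the constraint-by-constraint covariance estimates and the expansion of the shifted cost in [1]. No result of [1] is used in the proofs.

The tools are classical. Optimizing over perturbations of the LQR law, and using the decrease of their cost along a shifted sequence, is the method of Chisci, Rossiter and Zappa [7]. Convergence of SMPC to the LQR law under bounded noise is studied in [8], and geometric drift conditions for SMPC in [9]. The shifted candidate is the one used in [1]. What we add are the counterexamples and the estimates for the relaxed problem.

Section 2 recalls the controller and the disputed statement, and Section 3 gives the key lemma. Section 4 contains the counterexamples and the corrected theorem. Section 5 gives bounds that do not depend on the relaxation weight, which Section 6 evaluates on the benchmark of [1]. Section 7 concludes. Proofs are in the Appendix.

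**Notation.** We write $a_+=\max\{a,0\}$ and $\|x\|_M^2=x^\top Mx$. For the shape matrices $W_x,W_u\succ0$ below, $|x|=\|x\|_{W_x^{-1}}$ on states and $|u|=\|u\|_{W_u^{-1}}$ on inputs. The ellipsoid $\{x:|x|\le r\}$ is $\mathcal E_{W_x}(r)$. The index $k$ denotes time and $\ell$ the prediction step.

## 2 PROBLEM FORMULATION

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m, \tag{1}$$
with $x_0$ given and $w_k$ i.i.d., with zero mean and covariance $\Gamma_w\neq0$. The stage cost is $l(x,u)=\|x\|_Q^2+\|u\|_R^2$, with $Q\succeq0$ and $R\succ0$. The LQR gain $K$ and cost matrix $P\succ0$ satisfy
$$P=Q+K^\top RK+A_K^\top PA_K,\qquad SK=-B^\top PA, \tag{2}$$
where $A_K=A+BK$ and $S=R+B^\top PB$. We set $\tau=\operatorname{tr}(P\Gamma_w)>0$.

As in [1], the matrices $W_x,W_u$ and the rate $\lambda\in(0,1)$ satisfy
$$A_KW_xA_K^\top\preceq\lambda^2W_x,\qquad K^\top W_u^{-1}K\preceq W_x^{-1},\qquad \Gamma_w\preceq(1-\lambda)^2W_x. \tag{3}$$
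These conditions give
$$|A_Kx|\le\lambda|x|,\qquad |Kx|\le|x|,\qquad \mathbb E|w_k|^2\le n(1-\lambda)^2. \tag{4}$$

Let $r_x,r_u$ be the radii of the largest ellipsoids of shapes $W_x,W_u$ centered at the origin and contained in the constraint sets $\mathbb X,\mathbb U$. Let $r=\min\{r_x,r_u\}$. The tightening at step $\ell$ is $\rho_\ell=\rho(1-\lambda^\ell)$, with $0<\rho\le r$ as in the proofs of [1].

Given a horizon $N\ge1$ and a weight $\eta>0$, the MS-SMPC problem at the state $x$ is
$$
\begin{aligned}
J^\star(x)=\min_{\mathbf z,\mathbf v,\gamma}\ &\sum_{\ell=0}^{N-1}l(z_\ell,v_\ell)+\|z_N\|_P^2+\eta(\gamma-1)\\
\text{s.t. }\ &z_0=x,\quad z_{\ell+1}=Az_\ell+Bv_\ell,\\
&|z_\ell|+\rho_\ell\le\gamma r_x,\quad |v_\ell|+\rho_\ell\le\gamma r_u,\quad 1\le\ell<N,\\
&|z_N|+\rho_N\le\gamma r,\quad\gamma\ge1 .
\end{aligned} \tag{5}
$$
The applied input is $u_k=v_0^\star(x_k)$.

**Remark 1.** Problem (34) of [1] has two factors $\gamma_x,\gamma_u\ge1$, for the constraints involving $r_x$ and $r_u$ respectively, and it penalizes their maximum. Raising both to that maximum preserves feasibility and cost. Hence it is equivalent to (5), with $\gamma^\star=\max\{\gamma_x^\star,\gamma_u^\star\}$. As in that problem, $v_0$ is unconstrained.

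Part of the theorem assumes that some $\mu\in(0,1)$ satisfies
$$\frac{W_x^{-1}}{r^2}\preceq\frac{Q-\mu P}{\tau},\qquad \frac{W_x^{-1}}{r^2}\prec\frac{\mu P}{\beta},\qquad \beta=\min\Big\{\beta'>0:\frac P{\beta'}\preceq\frac{Q-\mu P}{\tau}\Big\}. \tag{6}$$
Since $Q\preceq P$, we have $\tau\le(1-\mu)\beta<\beta$.

**Claim ([1, Theorem 3]).** *The closed loop satisfies*

- **(C1)** $\ \mathbb E\{J^\star(x_{k+1})\mid x_k\}-J^\star(x_k)\le\tau-l(x_k,u_k)$.

*If (6) holds, then also*

- **(C2)** $\ \mathbb E J^\star(x_k)\le(1-\mu)^kJ^\star(x_0)+\beta/\mu$ *for all* $k$;
- **(C3)** $\ \lim_k\mathbb E x_k\in\mathcal E_{W_x}(r)$;
- **(C4)** $\ \lim_k\mathbb E\gamma_x^\star(x_k)=\lim_k\mathbb E\gamma_u^\star(x_k)=1$.

In [1] the expectations are written with the disturbances after the conditioning bar. The proofs there average over those disturbances, and we read the statement accordingly.

## 3 Excess cost over the LQR

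Write $v_\ell=Kz_\ell+c_\ell$. By (2), completing the square gives
$$l(z,Kz+c)+\|A_Kz+Bc\|_P^2=\|z\|_P^2+\|c\|_S^2. \tag{7}$$
Summing (7) along the horizon turns the objective of (5) into
$$\|x\|_P^2+\sum_{\ell=0}^{N-1}\|c_\ell\|_S^2+\eta(\gamma-1).$$
Every sequence $\mathbf c$ is feasible for $\gamma$ large enough, and the least such $\gamma$ is convex and continuous in $(x,\mathbf c)$. So the minimizer $\mathbf c^\star$ exists, is unique, and is continuous in $x$. We define the *excess cost*
$$\Delta(x)=J^\star(x)-\|x\|_P^2=\sum_{\ell=0}^{N-1}\|c^\star_\ell\|_S^2+\eta(\gamma^\star-1)\ \ge 0, \tag{8}$$
and the two functions
$$g(x)=\frac{(|A_Kx|+\rho_1-r)_+}{r},\qquad \xi(w)=\frac{\lambda(|w|-\rho_1)_+}{r}.$$

**Lemma 1.** *For all $x,w\in\mathbb R^n$, with $x^+=A_Kx+Bc_0^\star(x)+w$,*
$$\Delta(x)\le\eta\,g(x)\le\eta\lambda\,(|x|/r-1)_+, \tag{9}$$
$$\Delta(x^+)\le\Delta(x)-\|c_0^\star(x)\|_S^2+\eta\,\xi(w). \tag{10}$$

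See Appendix A for the proof. By (8) and (9), the feedback grows at most linearly in $|x|$. Thus $x_k$ is square integrable, and all expectations below are finite. We write $b=\max\{|Bc|:\|c\|_S\le1\}$.

## 4 Properties of MS-SMPC

### 4.1 Counterexamples

We begin with an instance that violates every part of the Claim.

**Proposition 1.** *There is an instance with $n=N=2$, $m=1$ and a two-point noise distribution that satisfies all assumptions of Section 2, including (6), and for which each of (C1)–(C4) is false.*

The instance is given in Appendix B. It also satisfies the condition $\rho^2\ge n(1-\lambda)/(1+\lambda)$ of [1, Theorem 2].

The next result shows that failure is the rule for unbounded noise, which is the setting the scheme was designed for.

**Proposition 2.** *Suppose that $A_Kw_0$ is not almost surely bounded. Then, for every $\eta>0$, (C1) fails at $x_k=0$, and $\inf_{k\ge1}\mathbb E\gamma_x^\star(x_k)>1$ for every $x_0$. In particular, (C4) fails.*

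See Appendix C for the proof.

**Remark 2.** The proof in [1] relies on its Theorem 2, which says that the factor needed by the shifted candidate does not increase in expectation. What is shown there is that each constraint holds in mean square with the old factor. This does not bound the expectation of the least factor for which all the constraints hold. Indeed, that factor is never below one. When $\gamma^\star=1$, its mean can be at most one only if relaxation is almost surely unnecessary.

### 4.2 The corrected theorem

The error terms are
$$\delta=\mathbb E\,\xi(w_0),\qquad \kappa=\mu\eta\lambda\Big(\frac{\mu^2\eta\lambda}{4\tau}-1\Big)_+,\qquad \omega=\frac{\delta+(\lambda b/r)\sqrt{\eta\delta}}{1-\lambda}.$$
The number $\delta$ measures the noise outside $\mathcal E_{W_x}(\rho_1)$, the one-step reachable set used in [1].

**Theorem 1.** *Consider the closed loop of Section 2, with any $\eta>0$ and any $x_0$.*

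*(i) For all $k$,*
$$\mathbb E\{J^\star(x_{k+1})\mid x_k\}-J^\star(x_k)\le\tau-l(x_k,u_k)+\eta\delta .$$

*(ii) If (6) holds, then for all $k$,*
$$\mathbb EJ^\star(x_k)\le(1-\mu)^kJ^\star(x_0)+\frac{\tau+\eta\delta+\kappa}{\mu}.$$

*(iii) Whether or not (6) holds,*
$$\limsup_{k\to\infty}\mathbb E\gamma^\star(x_k)\le1+\omega,\qquad \limsup_{k\to\infty}|\mathbb Ex_k|\le\frac{b\sqrt{\eta\omega}}{1-\lambda}.$$

See Appendix D for the proof. The original assertions now follow under explicit conditions.

**Corollary 1.**

*(a) If $|w_0|\le\rho_1$ almost surely, then (C1), (C3) and (C4) hold for every $\eta>0$, and $\mathbb Ex_k\to0$.*

*(b) If (6) holds and $\eta\delta+\kappa\le\beta-\tau$, then (C2) holds, and every limit point of $\mathbb Ex_k$ lies in $\mathcal E_{W_x}(r)$. The inequality on $\eta$ is satisfied for all sufficiently small $\eta$, even when the noise is unbounded.*

*(c) If (6) holds, $|w_0|\le\rho_1$ almost surely and $\eta\le4\tau/(\lambda\mu^2)$, then the whole Claim holds.*

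*Proof.* In (a), $\delta=\omega=0$. In (b), Theorem 1(ii) gives (C2). Jensen's inequality and (6) then give $|\mathbb Ex_k|^2\le(r^2\mu/\beta)\,\mathbb EJ^\star(x_k)$, and the upper limit of the right-hand side is at most $r^2$. In (c), $\delta=\kappa=0$, so (a) and (b) both apply. ∎

**Remark 3 (Sharpness).** Take $n=m=1$, $A=\lambda$, $B=0$, $Q=1-\lambda^2$, $P=W_x=W_u=1$ and $r_x=r_u=\rho$. Then $\mathbf c^\star=0$ and $\Delta(x)=\eta\lambda(|x|/r-1)_+$.

If $w_0\ge-\rho_1$ almost surely, Theorem 1(i) is an equality at $x_k=r$. So the term $\eta\delta$ cannot be lowered in general.

Now let $\lambda^2<1-\mu<\lambda$, and take the noise so small that $\delta=0$ and (6) holds. For $x_0\ge r$,
$$\mathbb EJ^\star(x_1)-(1-\mu)J^\star(x_0)\ge\eta\lambda\big((\lambda+\mu-1)x_0/r-1\big)-x_0^2 .$$
The supremum of the right-hand side over $x_0$ grows like $\eta^2$. So a term of the order of $\kappa$ is needed in (ii), even for bounded noise.

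## 5 Weight-independent bounds

Large weights are used in practice, and the error terms of Theorem 1 grow with $\eta$. This dependence can be removed from the bounds on the state and on the relaxation when the state radius is the smaller one.

**Proposition 3.** *Suppose $r_x\le r_u$, and let $\sigma^2=n(1-\lambda)/(1+\lambda)$. For every $\eta>0$, with or without (6),*
$$\mathbb E|x_k|^2\le\lambda^{2k}|x_0|^2+\sigma^2,$$
$$\limsup_{k\to\infty}\mathbb E\gamma^\star(x_k)\le1+\frac{\lambda\sigma^2}{4r^2},\qquad \limsup_{k\to\infty}\Pr\{\gamma^\star(x_k)>1\}\le\frac{\sigma^2}{r^2}.$$
*If also $\rho\ge\sigma$, as assumed in [1, Theorem 2], then every limit point of $\mathbb Ex_k$ lies in $\mathcal E_{W_x}(r)$.*

See Appendix E for the proof. The hypothesis $r_x\le r_u$ cannot be dropped, as the instance of Proposition 1 shows.

## 6 Numerical example

We evaluate the results on the double integrator of [1, Section 6], with the data reported there: $n=2$, $\lambda=0.7503$, $\rho=2.146$, $r_x=12.1010$, $r_u=21.1448$, and nondegenerate Gaussian noise.

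The LQR closed-loop matrix has $\det A_K\approx0.43$, so $A_Kw_0$ is unbounded. By Proposition 2, (C1) and (C4) are false for this example.

On the other hand, $r_x\le r_u$ and $\sigma^2<0.286$. For every $\eta$, Proposition 3 gives
$$\limsup_k|\mathbb Ex_k|<0.54,\qquad \limsup_k\mathbb E\gamma^\star(x_k)<1+3.7\cdot10^{-4},\qquad \limsup_k\Pr\{\gamma^\star(x_k)>1\}<2\cdot10^{-3}.$$
The relaxation therefore persists, but in the long run it is rare and small on average.

## 7 Conclusion and future works

The descent theorem of [1] does not hold as stated. Two deterministic estimates on the excess cost give a corrected theorem, which implies the original one under explicit bounds on the noise and on the relaxation weight. It remains to find the best dependence on $\eta$ in Theorem 1(iii) when $r_u<r_x$, and to treat the variants of the scheme that also constrain the first input.

## Appendix

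### A Proof of Lemma 1

Extend every prediction by setting $c_\ell=0$ for $\ell\ge N$. Note that
$$\rho_{\ell+1}=\lambda\rho_\ell+(1-\lambda)\rho=\rho_\ell+\lambda^\ell\rho_1 .$$
Suppose that $c_\ell=0$ for all $\ell\ge j$, and that $|z_j|+\rho_j\le t$ with $t\ge\rho$. By (4), $|z_{\ell+1}|+\rho_{\ell+1}\le\lambda(|z_\ell|+\rho_\ell)+(1-\lambda)\rho$ for $\ell\ge j$. By induction,
$$|v_\ell|+\rho_\ell\le|z_\ell|+\rho_\ell\le t\qquad\text{for all }\ell\ge j. \tag{A.1}$$

To prove (9), apply (A.1) to $\mathbf c=0$, with $j=1$ and $t=(1+g(x))r$. It shows that $\mathbf c=0$ is feasible with $\gamma=1+g(x)$, so $\Delta(x)\le\eta g(x)$. The second inequality in (9) follows from $|A_Kx|\le\lambda|x|$ and $\rho_1\le(1-\lambda)r$.

To prove (10), apply (A.1) to the optimal prediction, with $j=N$ and $t=\gamma^\star r$. It shows that the state and input constraints also hold at $\ell=N$, and that the terminal constraint also holds at $\ell=N+1$.

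Starting from $x^+=z_1^\star+w$, the shifted sequence $(c_1^\star,\dots,c_{N-1}^\star,0)$ generates the states $z^\star_{\ell+1}+A_K^\ell w$ and the inputs $v^\star_{\ell+1}+KA_K^\ell w$. For $\ell\ge1$,
$$|z^\star_{\ell+1}+A_K^\ell w|+\rho_\ell\le|z^\star_{\ell+1}|+\rho_{\ell+1}+\lambda^\ell(|w|-\rho_1)\le|z^\star_{\ell+1}|+\rho_{\ell+1}+r\,\xi(w).$$
The same estimate holds for the inputs, since $|KA_K^\ell w|\le\lambda^\ell|w|$. Every radius in (5) is at least $r$, so the shifted sequence is feasible with $\gamma=\gamma^\star+\xi(w)$. Its excess cost is the right-hand side of (10). ∎

### B Proof of Proposition 1

Let $\nu=10^{-4}$, and take
$$A=\begin{bmatrix}1/2&\nu\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=I-A^\top A,\quad R=1,\quad N=2,\quad\eta=\frac{8}{\nu^2}.$$
Since $B^\top A=0$, (2) holds with $P=I$, $K=0$ and $S=2$. Choose
$$W_x=I,\quad W_u=1,\quad\lambda=1/\sqrt2,\quad\rho=2,\quad\mathbb X=[-10^5,10^5]^2,\quad\mathbb U=[-2,2].$$
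Then $r_x=10^5$, $r=r_u=2$ and $\rho_2=1$.

Let $w_k=(d_k,0)$, where $d_k=10$ with probability $p=1/2001$, and $d_k=-1/200$ otherwise. The mean is zero and $\tau=\mathbb Ed_k^2=1/20<(1-\lambda)^2$. Also $\|A\|_2^2=1/4+\nu^2\le\lambda^2$, so (3) holds. The least eigenvalue of $Q$ is $3/4-\nu^2$. With $\mu=1/2$ we get $\beta=\tau/(1/4-\nu^2)<1/4$, and (6) holds.

**The control law.** Put $y=x^{(1)}/2+\nu x^{(2)}$ and $t=-\nu c_0$. Then
$$z_1=(y,c_0),\qquad v_1=c_1,\qquad z_2=(y/2-t,\ c_1).$$
Suppose that $y\in[-1/200,10]$, and omit for the moment the constraint on $z_1$. Then $c_1=0$ is optimal, and the least feasible factor is $\gamma=1+\tfrac12(|y/2-t|-1)_+$. The excess cost becomes
$$\frac{2}{\nu^2}\Big(t^2+2\,(|y/2-t|-1)_+\Big),$$
which is minimized at $t=\min\{(y/2-1)_+,\,1\}$. For this choice $|z_1|\le10+10^4$, so the omitted constraint holds. We have therefore found the solution of (5).

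**The closed loop.** Start from $x_0=0$. Then
$$y_{k+1}=y_k/2-t_k+d_k/2,\qquad x^{(2)}_{k+1}=-t_k/\nu .$$
Since $\min\{y_k/2,1\}\le y_k/2-t_k\le y_k/2$, the interval $[-1/200,10]$ is invariant. The control law above thus applies at all times.

Whenever $d_{k-1}=10$, we have $y_k\ge5-1/400$. In that case $t_k=1$, and the terminal constraint forces $\gamma_u^\star(x_k)>6/5$. Since $t_k\ge0$ always, for all $k\ge1$
$$\mathbb E\gamma_u^\star(x_k)\ge1+p/5,\qquad \mathbb Ex^{(2)}_{k+1}\le-p/\nu<-4 .$$
The first inequality refutes (C4). The second refutes (C3), because $r=2$.

For $k\ge2$ we get $\mathbb EJ^\star(x_k)\ge|\mathbb Ex_k|^2>16>\beta/\mu$, while $J^\star(x_0)=0$. This refutes (C2). Finally, $l(x_0,u_0)=0$ and $\mathbb EJ^\star(x_1)\ge\tau+\eta p/5$, which refutes (C1). ∎

### C Proof of Proposition 2

By (8) and (9), $\|c_0^\star\|_S^2\le\eta g(x)\le\eta|A_Kx|/r$. The constraint on $z_1$ then gives
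$$\gamma_x^\star(x)\,r_x\ge|z_1^\star|\ge|A_Kx|-b\sqrt{\eta|A_Kx|/r}.$$
Hence there is a constant $C$ such that $|A_Kx|>C$ implies $\gamma_x^\star(x)\ge2$.

We now use the standard symmetrization argument. Let $w,w'$ be independent copies of $w_0$, and set $p=\tfrac12\Pr\{|A_K(w-w')|>2C\}$. Then $p>0$, because $A_Kw$ is unbounded. If $|A_K(w-w')|>2C$, then for any $z$ one of $|A_K(z+w)|$ and $|A_K(z+w')|$ exceeds $C$. Therefore
$$\Pr\{|A_K(z+w)|>C\}\ge p\qquad\text{for every }z .$$
Conditioning on $x_{k-1}$ gives $\mathbb E\gamma_x^\star(x_k)\ge1+p$ for all $k\ge1$.

If $x_0=0$, then $J^\star(x_0)=l(x_0,u_0)=0$ and $x_1=w_0$. By (8), $\mathbb EJ^\star(x_1)\ge\tau+\eta p>\tau$, which contradicts (C1). ∎

### D Proof of Theorem 1

Write $x=x_k$, $x^+=x_{k+1}$, $u=u_k$, $w=w_k$ and $c=c_0^\star(x_k)$.

**(i)** The noise has zero mean, so (7) gives
$$\mathbb E\{\|x^+\|_P^2\mid x\}=\|x\|_P^2+\|c\|_S^2-l(x,u)+\tau .$$
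Add the conditional expectation of (10). The terms $\|c\|_S^2$ cancel, and (i) follows.

**(ii)** By (6), $Q-\mu P\succeq(\tau/\beta)P\succeq\tau W_x^{-1}/(\mu r^2)$. Put $s=|x|/r$. Using (8) and (9),
$$l(x,u)\ge\mu\|x\|_P^2+\frac{\tau}{\mu}s^2\ge\mu J^\star(x)-\Big(\mu\eta\lambda(s-1)_+-\frac\tau\mu s^2\Big)\ge\mu J^\star(x)-\kappa .$$
For the last step, the bracket is nonpositive when $s\le1$. When $s\ge1$ it is a concave quadratic, bounded above by $\mu^3\eta^2\lambda^2/(4\tau)-\mu\eta\lambda$. Part (i) now yields
$$\mathbb EJ^\star(x_{k+1})\le(1-\mu)\,\mathbb EJ^\star(x_k)+\tau+\eta\delta+\kappa ,$$
and iterating gives (ii).

**(iii)** Put $a=\lambda b/r$. From $|A_Kx^+|\le\lambda(|A_Kx|+b\|c\|_S+|w|)$ and $\rho_1\le(1-\lambda)r$, we obtain
$$g(x^+)\le\lambda g(x)+a\|c\|_S+\xi(w). \tag{D.1}$$
Fix $\theta>0$ and let $V=g+\theta\Delta/\eta$. By (9),
$$(1+\theta)\Delta/\eta\le V\le(1+\theta)g .$$
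Add $\theta/\eta$ times (10) to (D.1), and use $a\|c\|_S-\theta\|c\|_S^2/\eta\le\eta a^2/(4\theta)$. This gives
$$V(x^+)\le\Big(1-\frac{1-\lambda}{1+\theta}\Big)V(x)+\frac{\eta a^2}{4\theta}+(1+\theta)\,\xi(w).$$
Taking expectations and iterating,
$$\limsup_k\frac{\mathbb E\Delta(x_k)}{\eta}\le\limsup_k\frac{\mathbb EV(x_k)}{1+\theta}\le\frac1{1-\lambda}\Big(\delta+\theta\delta+\frac{\eta a^2}{4\theta}\Big).$$
The infimum of the right-hand side over $\theta>0$ is $\omega$. Since $\gamma^\star-1\le\Delta/\eta$, the first bound follows.

Finally, $\mathbb Ex_{k+1}=A_K\mathbb Ex_k+B\,\mathbb Ec$ and $\|c\|_S^2\le\Delta(x_k)$. Hence
$$|\mathbb Ex_{k+1}|\le\lambda|\mathbb Ex_k|+b\sqrt{\mathbb E\Delta(x_k)},$$
which gives the second bound. ∎

### E Proof of Proposition 3

We first show that $|z_1^\star|\le|A_Kx|$. If $g(x)=0$, then $\mathbf c^\star=0$ by (9), and equality holds. Otherwise, $\gamma^\star\le1+g(x)$ and $r_x=r$ give
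$$|z_1^\star|+\rho_1\le(1+g(x))r=|A_Kx|+\rho_1 .$$
The noise has zero mean, so (4) yields $\mathbb E|x_{k+1}|^2\le\lambda^2\mathbb E|x_k|^2+n(1-\lambda)^2$. Iterating proves the first bound.

By (8) and (9),
$$\gamma^\star(x)-1\le\lambda(|x|/r-1)_+\le\frac{\lambda|x|^2}{4r^2},$$
which proves the second. The same chain shows that $\gamma^\star(x)>1$ requires $|x|>r$, so Markov's inequality proves the third. If $\rho\ge\sigma$, Jensen's inequality gives $\limsup_k|\mathbb Ex_k|\le\sigma\le\rho\le r$. ∎

## References

[1] M. Fiacchini, M. Mammarella, and F. Dabbene, "Recursive feasibility for stochastic MPC and the rationale behind fixing flat tires," arXiv:2504.17718, 2025.

[2] L. Hewing, K. P. Wabersich, and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," *Automatica*, vol. 119, 109095, 2020.

[3] J. Köhler and M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint," *IEEE Control Systems Letters*, vol. 6, pp. 2743–2748, 2022.

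[4] C. Karam, M. Tacchi-Bénard, and M. Fiacchini, "A stochastic tube-based MPC framework with hard input constraints," arXiv:2602.19867, 2026.

[5] J. A. Paulson, E. A. Buehler, R. D. Braatz, and A. Mesbah, "Stochastic model predictive control with joint chance constraints," *International Journal of Control*, vol. 93, no. 1, pp. 126–139, 2020.

[6] M. N. Zeilinger, M. Morari, and C. N. Jones, "Soft constrained model predictive control with robust stability guarantees," *IEEE Transactions on Automatic Control*, vol. 59, no. 5, pp. 1190–1202, 2014.

[7] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: predictive control with restricted constraints," *Automatica*, vol. 37, pp. 1019–1028, 2001.

[8] D. Muñoz-Carpintero and M. Cannon, "On the convergence of stochastic MPC to terminal modes of operation," arXiv:1903.06970, 2019.

[9] D. Chatterjee and J. Lygeros, "On stability and performance of stochastic predictive control techniques," *IEEE Transactions on Automatic Control*, vol. 60, no. 2, pp. 509–514, 2015.
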